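# A two-thirds law for optimal trajectory tracking

Claude

*Autonomous unpublished manuscript*

## Summary

Optimal trajectory tracking in an affine control system is usually regularized by adding $\frac{\epsilon^2}{2}\|u\|_{L^2}^2$ to the cost. We ask how much this raises the optimal cost as $\epsilon\to0$. For any smooth nonlinearity and any smooth desired trajectory, the excess is at most of order $\epsilon^{2/3}$, provided two boundedness assumptions hold. The unregularized problem must have a minimizing sequence with bounded states. Moreover, states in a bounded set that can be joined by an impulse must be joinable by a bounded impulse. No commutativity, convexity, or regularity of the limiting solution is needed.

We then determine the leading term exactly for a class of systems in any dimension. Their uncontrolled equations consist of a linear term in the unactuated components plus an arbitrary smooth Lipschitz function of the actuated ones. For block diagonal weights and an invertible coupling that is bounded in the actuated components, the excess equals $(K+o(1))\epsilon^{2/3}$. The coefficient $K$ is given by a periodic switching problem, and a geometric criterion decides whether it is positive. It can be positive for arbitrarily weak nonlinearities, so the exponent $2/3$ is optimal.

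## 1 Introduction

A perturbation expansion is useful only if the size of the perturbation is known. In optimal tracking, the perturbation is the price put on the control signal.

Section 1.1 introduces the problem. Section 1.2 states the general estimate, and Section 1.3 states the exact asymptotics and illustrates them with an example.

### 1.1 Affine control systems

Consider

$$\dot x=R(x)+\mathcal B(x)u,\qquad x(t_0)=x_0,\tag{1}$$

with state $x\in\mathbb R^n$ and control signal $u\in L^2([t_0,t_1];\mathbb R^p)$. The nonlinearity $R$ and the desired trajectory $x_d$ are of class $C^2$, and the coupling matrix $\mathcal B$ is of class $C^3$. The target functional is

$$\mathcal J_\epsilon[u]=\frac12\int_{t_0}^{t_1}(x-x_d)^T\mathcal S(x-x_d)\,dt+\Phi(x(t_1))+\frac{\epsilon^2}{2}\int_{t_0}^{t_1}|u|^2dt,\tag{2}$$

where $\Phi(x)=\frac12(x-x_1)^T\mathcal S_1(x-x_1)$ and $\mathcal S,\mathcal S_1$ are positive semidefinite. Let $V_\epsilon$ be its infimum over all controls whose trajectory exists on $[t_0,t_1]$.

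Löber (2016) interprets the case $\epsilon=0$ as the limit of realizability of $x_d$. His *linearizing assumption* requires that the range of $\mathcal B$ be constant and that the equations without control be affine. Under it, matched asymptotics give a linear outer problem and one boundary layer of width $\epsilon$ at each end of the time interval. Such a solution costs $V_0+O(\epsilon)$. Löber expects similar behavior in many other systems, mentions interior layers as a possibility, and leaves error estimates open.

The limit $\epsilon\to0$ is classical for linear systems (Jameson and O'Malley, 1975) and has been studied for nonlinear systems in normal form (Seron et al., 1999). For general affine systems with $x_d=0$, Guerra and Sarychev (2009) showed that $V_\epsilon\to V_0$ and asked how fast nearly optimal controls must grow.

### 1.2 The limit of realizability

A *kick* is a solution $\gamma:[0,1]\to\mathbb R^n$ of $\gamma'=\mathcal B(\gamma)v$ with $v$ bounded and measurable. Its *strength* is $\|v\|_\infty$. Being joined by a kick is an equivalence relation. We use two assumptions.

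**(A1)** For every compact set $\Omega$ there are a number $\ell$ and a compact set $\Omega'$ with the following property. If two points of $\Omega$ are joined by a kick, they are joined within $\Omega'$ by a kick of strength at most $\ell$.

**(A2)** $\mathcal J_0$ has a minimizing sequence whose trajectories stay in one compact set.

**Theorem 1.** *Assume (A1), and let $\Omega$ be compact. There are $C,\delta_0>0$ such that for every control $\bar u$ whose trajectory $\bar x$ stays in $\Omega$, and every $0<\delta\le\delta_0$, some control $u$ satisfies*

$$|\mathcal J_0[u]-\mathcal J_0[\bar u]|+|x(t_1)-\bar x(t_1)|\le C\delta,\qquad \|u\|_{L^2}\le C/\delta.\tag{3}$$

*If (A2) holds as well, then for all small $\epsilon$*

$$0\le V_\epsilon-V_0\le C\epsilon^{2/3}.\tag{4}$$

The constants in Eq. (3) do not depend on $\bar u$, however large or oscillatory it is.

**Proposition 1.**

1. *Let $\mathcal B$ have rank $p$ and constant range, and let $\mathcal Q$ be the orthogonal projector onto the complement of this range. If $\mathcal QR$ is globally Lipschitz and $\mathcal S$ is positive definite, then (A1) and (A2) hold.*
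2. *Let $\mathcal B$ be smooth. Suppose its columns and their Lie brackets span $\ker D\pi$ everywhere, where $\pi$ is a submersion with connected fibers, possibly onto a point. Then (A1) holds.*
3. *If the columns of $\mathcal B$ are complete and commute, then (A1) holds for Eq. (1) extended by $\dot v=u$. Theorem 1 thus applies when $x$ and $\int u\,dt$ stay bounded.*

For a prescribed terminal state, Guerra and Sarychev (2009) consider the least norm $\|u\|_{L^2}$ that meets both the optimal cost and the terminal state within $\delta$. Its growth exponent in $1/\delta$ is their *degree of singularity*. They bound it for commuting columns in their Theorem 7.1 and give evidence for a better bound in their Section 8. The two values, quoted from memory, are $3/2$ and $1$. Equation (3) shows that *the degree of singularity is at most $1$ whenever (A1) holds and their problem has a bounded minimizing sequence*, whether or not the columns commute.

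### 1.3 The leading correction

Let $x=(z,y)\in\mathbb R^{n-p}\times\mathbb R^p$ and

$$\dot z=Az+F(y),\qquad \dot y=R_2(z,y)+b(z,y)u.\tag{5}$$

**(A3)** $F$ is of class $C^\infty$ and globally Lipschitz. The matrix $b(z,y)$ is invertible, and it is bounded when $z$ ranges over a bounded set. The weight is $\mathcal S=\mathbf 1$.

A block diagonal positive definite weight reduces to $\mathbf 1$ by a linear change of $z$ and $y$. The linearizing assumption is the case of affine $F$.

Put $g(z)=\min_y\Phi(z,y)$. For a co-state $\lambda(t)$, define

$$H(t,y)=\tfrac12|y-y_d(t)|^2+\lambda(t)\cdot F(y),\qquad W(t,y)=H(t,y)-\min H(t,\cdot).$$

The zeros of $W(t,\cdot)$ form the set of *wells* $Y(t)$. The *outer equations* are

$$\begin{aligned}\bar F(t)&:=\dot{\bar z}-A\bar z\in\operatorname{conv}F(Y(t)),&\bar z(t_0)&=z_0,\\ -\dot\lambda&=A^T\lambda+\bar z-z_d,&\lambda(t_1)&=\nabla g(\bar z(t_1)).\end{aligned}\tag{6}$$

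Section 3.1 shows that they have exactly one solution. The price of a layer between $y$ and $y'$ is

$$\sigma_t(y,y')=\inf_\gamma\int\sqrt{2W(t,\gamma)}\;\big|b(\bar z(t),\gamma)^{-1}\gamma'\big|\,ds,\tag{7}$$

where $\gamma$ ranges over Lipschitz paths from $y$ to $y'$.

A *cycle* at time $t$ consists of wells $y_1,\dots,y_k\in Y(t)$ and durations $\tau_i>0$ with $\sum\tau_i(F(y_i)-\bar F(t))=0$. Its period is $P=\sum\tau_i$. Let $\eta$ be the $P$-periodic function of mean zero whose derivative on the $i$-th step is $F(y_i)-\bar F(t)$. With $y_{k+1}=y_1$, set

$$\kappa(t)=\inf_{\text{cycles}}\frac1P\left(\frac12\int_0^P|\eta|^2ds+\sum_{i=1}^k\sigma_t(y_i,y_{i+1})\right).\tag{8}$$

**Theorem 2.** *For Eq. (5) under (A3),*

$$V_\epsilon=V_0+(K+o(1))\,\epsilon^{2/3},\qquad K=\int_{t_0}^{t_1}\kappa(t)\,dt.\tag{9}$$

*Moreover:*

1. *$K=0$ if and only if, for almost every $t$, some connected component $\mathcal C$ of $Y(t)$ satisfies $\bar F(t)\in\operatorname{conv}F(\mathcal C)$.*
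2. *If $Y(t)=\{y_-,y_+\}$ and $\bar F(t)=\vartheta F(y_+)+(1-\vartheta)F(y_-)$ with $0\le\vartheta\le1$, then*
$$\kappa(t)=\tfrac12\big(3\,\vartheta(1-\vartheta)\,\sigma_t(y_-,y_+)\,|F(y_+)-F(y_-)|\big)^{2/3}.$$
3. *Controls with $\mathcal J_\epsilon[u_\epsilon]=V_\epsilon+o(\epsilon^{2/3})$ satisfy $\|u_\epsilon\|_{L^2}^2=(\frac23K+o(1))\epsilon^{-4/3}$.*

The wells may be degenerate or infinite in number, and they may vary irregularly in time.

**Example 1 (Vehicle with constant speed).** Let $\dot z=(\cos y,\sin y)$ and $\dot y=u$, with $x_0=0$ and $x_d=0$. The terminal cost is $\frac12|z-(-\frac\pi2,0)|^2$. Then $\bar z=0$ and $\lambda=(\frac\pi2,0)$ solve Eq. (6), with wells $\pm\frac\pi2$ and $\vartheta=\frac12$. Hence

$$V_\epsilon-V_0\sim\frac{t_1-t_0}{2}\left(\frac{3\sigma\epsilon}{2}\right)^{2/3},\qquad\sigma=\int_{-\pi/2}^{\pi/2}\sqrt{y^2+\pi\cos y-\pi^2/4}\;dy.$$

Two boundary layers would give $\|u\|_{L^2}^2=O(\epsilon^{-1})$, which part 3 rules out.

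## 2 General dynamical system

This section proves Theorem 1. Section 2.1 absorbs the kicks into the nonlinearity. Section 2.2 reduces the number of arcs of the resulting system, and Section 2.3 builds the control signal. Section 2.4 proves Proposition 1.

### 2.1 Formalism

Let $\Omega_1$ be the closed $1$-neighborhood of $\Omega$. Take $\ell$ and $\Omega'\supset\Omega_1$ from (A1) applied to $\Omega_1$. Cut off $R$, $\mathcal B$ and the running cost $\mathcal L(t,x)$ of $\mathcal J_0$ smoothly outside the closed $1$-neighborhood of $\Omega'$. Extend $x_d$ to $\mathbb R$ with bounded $C^2$ norm.

The extended state $X=(t,x,w)$ has drift $\hat R=(1,R,\mathcal L)$, so that $w$ accumulates the cost. A kick with input $v$ defines a diffeomorphism $\Psi_v$ acting only on $x$. Its inverse is the kick with input $-v(1-s)$. For $\|v\|_\infty\le\ell$, these maps and their partial flows have derivatives of orders one to three bounded by some $\Lambda_1\ge1$. The fields

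$$f_v=(D\Psi_v)^{-1}\,\hat R\circ\Psi_v$$

therefore have $C^2$ norms bounded by some $\Lambda_2$. Writing $e^{\tau f}$ for the flow of $f$, we have

$$e^{\tau f_v}=\Psi_v^{-1}\circ e^{\tau\hat R}\circ\Psi_v.\tag{10}$$

An arc of $f_v$ thus consists of a kick, uncontrolled motion, and the reverse kick.

### 2.2 Reducing the number of arcs

The usual relaxation argument gives accuracy $h$ with $O(1/h)$ arcs. We need accuracy $h^2$. The second variation used below is that of Agrachev and Gamkrelidze (1990).

**Lemma 1.** *Let $f_1,\dots,f_M$ be vector fields on $\mathbb R^d$ with $C^2$ norms at most $\Lambda_2$. Let $Z\in\mathbb R^d$, $\bar\tau_i\ge0$, $\sum\bar\tau_i=T\le1$, and $0<h\le1$. Then some concatenation of at most $C/h$ arcs of these fields, starting at $Z$, ends within $h^2$ of*

$$e^{\bar\tau_Mf_M}\circ\dots\circ e^{\bar\tau_1f_1}(Z).$$

*Its arcs have durations at most $h$ and total duration $T$. The constant $C$ depends only on $d$ and $\Lambda_2$.*

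*Proof.* Subdivide the arcs so that $\bar\tau_i\le h$. Let $\mathcal E(\tau)$ be the end point for durations $\tau$. Choose $\tau$ minimizing

$$\tfrac12|\mathcal E(\tau)-\mathcal E(\bar\tau)|^2-\tfrac12h^3|\tau|^2\quad\text{subject to}\quad0\le\tau_i\le h,\quad\sum\tau_i=T.$$

The minimum is nonpositive. Thus $r=\mathcal E(\tau)-\mathcal E(\bar\tau)$ satisfies $|r|^2\le h^3|\tau|^2\le h^4$.

At most $1/h$ durations equal $h$. It remains to count the *free* indices, those with $0<\tau_i<h$. If $\xi$ is supported on them, $\sum\xi_i=0$, and $D\mathcal E(\tau)\xi=0$, then minimality gives

$$r\cdot D^2\mathcal E(\tau)(\xi,\xi)\ge h^3|\xi|^2.\tag{11}$$

Put $\phi_i=e^{\tau_if_i}\circ\dots\circ e^{\tau_1f_1}$ and $g_i=(D\phi_i)^{-1}f_i\circ\phi_i$. Since the total time is at most one, the $C^1$ norms of the $g_i$ are bounded independently of $M$. Conjugating the flows gives

$$\mathcal E(\tau+s\xi)=\phi_M\circ e^{s\xi_Mg_M}\circ\dots\circ e^{s\xi_1g_1}(Z).$$

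With $a_i=g_i(Z)$ and $\eta_i=\sum_{j\le i}\xi_ja_j$, the argument of $\phi_M$ equals

$$Z+s\eta_M+\frac{s^2}{2}\sum_i\xi_iDg_i(Z)(\eta_{i-1}+\eta_i)+o(s^2).$$

Set $b_i=Dg_i(Z)^TD\phi_M(Z)^Tr$. Equation (11) becomes

$$\sum_i\xi_i\,b_i\cdot(\eta_{i-1}+\eta_i)\ge h^3|\xi|^2\quad\text{whenever }\eta_M=0\text{ and }\sum\xi_i=0.$$

Append a component $1$ to each $a_i$ and a component $0$ to each $b_i$, which absorbs the second constraint. We have $|a_i|\le C$ and $|b_i|\le Ch^2$. Lemma A in the Appendix bounds the number of free indices by $d+1+Ch^2/h^3$. ∎

### 2.3 Construction of the control signal

Put $h=\sqrt\delta$. Divide $[t_0,t_1]$ into a fixed number of blocks of equal length $T\le\min\{1,(6\Lambda_1^2\Lambda_2)^{-1}\}$. Consider one block, and let $X_0$ be the extended state of $\bar x$ at its beginning.

**Splitting.** Approximate $\bar u$ in $L^1$ by a step function and apply the Lie–Trotter product formula. This gives a finite chain in which a kick leads from $X_{i-1}$ to $X_i'$, and $X_i=e^{\bar\tau_i\hat R}(X_i')$, with $\sum_{i=1}^M\bar\tau_i=T$. For a fine approximation, the $x$-component of the whole chain lies in $\Omega_1$, and $X_M$ is within $h^2$ of the extended state of $\bar x$ at the end of the block.

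**Removing the kicks.** Put $Z_0=X_0$. Suppose that $Z_{i-1}$ has its $x$-component in $\Omega_1$ and is joined to $X_{i-1}$ by a kick of the original system. It is then joined to $X_i'$ as well. By (A1), a kick $v_i$ of strength at most $\ell$ leads from $Z_{i-1}$ to $X_i'$ within $\Omega'$. Define

$$Z_i=e^{\bar\tau_if_{v_i}}(Z_{i-1})=\Psi_{v_i}^{-1}(X_i).$$

Since $|Z_i-Z_0|\le\Lambda_2T<1$, its $x$-component lies in $\Omega_1$. The kick $v_i$ started at $Z_i$ stays within $\Lambda_1\Lambda_2T<1$ of $\Omega'$, so it is a kick of the original system. The induction therefore continues. A last kick $v_*$, again supplied by (A1), leads from $Z_M$ to $X_M$.

**Reduction.** Apply Lemma 1 to the fields $f_{v_i}$ and append $\Psi_{v_*}$. Do this in every block and compose the results. We obtain a product of $O(1/h)$ factors. A fixed number are kicks, and the others are arcs $e^{\tau f_v}$ with $\tau\le h$ and total duration $t_1-t_0$.

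Every product of consecutive factors has a Lipschitz constant bounded independently of $h$ and $\bar u$. Hence the product reproduces the extended state of $\bar x$ at the end of each block up to $O(h^2)$.

**Realization.** Expand each arc by Eq. (10). Carry out a kick $v$ starting at time $t'$ by applying

$$u(t)=h^{-3}v\big((t-t')/h^3\big),\qquad t'\le t\le t'+h^3.$$

By Gronwall's inequality, the resulting map differs from $\Psi_v$ by $O(h^3)$, uniformly. Between kicks put $u=0$. The kicks take total time $O(h^2)$. Shorten the uncontrolled intervals by a common factor $1-O(h^2)$, so that the total time is $t_1-t_0$.

Each factor is now realized with error $O(h^3)$. By the Lipschitz bound, the accumulated error is $O(h^2)$ at every stage.

We check that the cutoff is inactive. At the start of a factor, the state is within $2\Lambda_2T+O(h^2)$ of the point $Z_{i-1}$ or $Z_M$ for which its kick was chosen. During the kick, the uncontrolled motion, and the reverse kick, the distance from $\Omega'$ is therefore at most $3\Lambda_1^2\Lambda_2T+O(h^2)<1$.

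The terminal state and the cost are thus reproduced up to $O(h^2)$. There are $O(1/h)$ kicks, each contributing at most $\ell^2h^{-3}$ to $\|u\|_{L^2}^2$. This proves Eq. (3). Applying it to the minimizing sequence in (A2) gives

$$V_\epsilon\le V_0+C\delta+C\epsilon^2\delta^{-2}.$$

The choice $\delta=\epsilon^{2/3}$ proves Theorem 1. ∎

### 2.4 Verifying the assumptions

*Proof of Proposition 1.*

**Part 1.** Straight segments in the range of $\mathcal B$ are kicks, which gives (A1).

Write $x=z+y$, with $y$ in this range and $z$ in its $\mathcal S$-orthogonal complement, and use the norm defined by $\mathcal S$. Then $\dot z=f(z,y)$ with $f$ globally Lipschitz. Every $y\in H^1$ with the correct initial value is produced by a control.

Along a minimizing sequence, $\|y\|_{L^2}$ is bounded, and so is $\|z\|_\infty$ by Gronwall's inequality. For given $z$, the terminal cost has a minimizer $y_*(z)$ that is affine in $z$. Steering $y$ to this value on a short final interval raises $\mathcal J_0$ arbitrarily little. We may therefore assume that $y(t_1)$ is bounded too.

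Project $y$ radially onto a ball of radius $\rho$ containing its initial and terminal values, and put $I=\int(|y|-\rho)_+dt$. The new $z$ obeys the same bound and differs from the old one by at most $CI$, with $C$ independent of $\rho$. The $z$-part of the running cost and the terminal cost rise by at most $CI$. The $y$-part falls by at least $(\rho-\|y_d\|_\infty)I$. For a fixed large $\rho$ the cost does not increase, which proves (A2).

**Part 2.** Kicks preserve $\pi$. Let $x,x'$ lie in one fiber. By the orbit theorem (Sussmann, 1973), some composition of flows of the columns sends $x$ to $x'$ and, as a function of the flow times, is a submersion onto the fiber there. By the implicit function theorem, every nearby pair in a common fiber is joined with nearby flow times. The set $\{(x,x')\in\Omega^2:\pi(x)=\pi(x')\}$ is compact, so finitely many such neighborhoods cover it.

**Part 3.** If a kick joins $(x,v)$ to $(x',v')$, commutativity shows that the constant input $v'-v$ does so too. By completeness, these kicks stay in a compact set. ∎

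### 2.5 Discussion

Neither assumption can be omitted. In both examples the time interval is $[0,1]$, $\mathcal S=\mathbf 1$, and $\mathcal S_1=0$.

**Example 2 (Failure of (A1)).** Let $\dot x=x^4u$, $x_0=1$, $x_d=0$. Then $V_0=0$ and (A2) holds. Since $x^{-3}\le1+3\|u\|_{L^2}$, we get $V_\epsilon\ge c\,\epsilon^{1/2}$.

**Example 3 (Failure of (A2)).** Let $\dot z=y^3$, $\dot y=u$, $x_0=0$, $x_d=(t,0)$. Many tall narrow spikes of $y$ show that $V_0=0$. However, $\|y\|_\infty^2\le2\mathcal J_\epsilon/\epsilon$, so $|z|\le(2\mathcal J_\epsilon)^{3/2}\epsilon^{-1/2}$. Therefore $V_\epsilon\ge c\,\epsilon^{1/3}$.

## 3 Systems linear in the unactuated components

This section proves Theorem 2. Sections 3.1 and 3.2 treat the outer and inner problems. Sections 3.3 and 3.4 prove matching lower and upper bounds, and Section 3.5 evaluates the coefficient. Throughout, $h=\epsilon^{1/3}$.

### 3.1 Outer equations

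Replace $y(t)$ by a probability measure $\mu_t$ on a ball, and replace $\Phi$ by $g$. This relaxed problem is convex and has a minimizer, and its trajectories can be approximated by ordinary ones (Warga, 1972). By Section 2.4, its value is $V_0$ for every sufficiently large ball. Fix a minimizer $(\bar z,\mu)$ for one such ball. It is then minimal for all larger balls.

Define $\lambda$ by the second line of Eq. (6). The first variation shows that $\mu_t$ is concentrated on $Y(t)$, which gives the first line. The sets $Y(t)$ lie in a common ball, and $\dot\lambda$ is Lipschitz.

For any trajectory, put $e=z-\bar z$. Then

$$\dot e=Ae+F(y)-\bar F,\qquad\frac{d}{dt}(\lambda\cdot e)=-(\bar z-z_d)\cdot e+\lambda\cdot(F(y)-\bar F).$$

Expanding the cost yields the exact identity

$$\mathcal J_\epsilon[u]-V_0=\int_{t_0}^{t_1}\left(\tfrac12|e|^2+W(t,y)+\tfrac{\epsilon^2}{2}|u|^2\right)dt+r_1,\tag{12}$$

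where $r_1=\Phi(x(t_1))-g(\bar z(t_1))-\lambda(t_1)\cdot e(t_1)\ge0$. If $y(t_1)=y_*(\bar z(t_1))$, then $r_1\le C|e(t_1)|^2$.

Conversely, any solution of Eq. (6) defines a relaxed control by measurable selection. The same computation shows that this control is minimal. The term $|e|^2$ then makes $\bar z$, and hence $\lambda$, unique.

By Carathéodory's theorem, cycles with at most $n+1$ steps exist, so $\kappa$ is bounded. The function $\sigma_t(y,y')$ is jointly upper semicontinuous, so the constraints and cost in Eq. (8) are Borel. The projection and selection theorems for Borel sets show that $\kappa$ is Lebesgue measurable and that nearly optimal cycles can be chosen measurably.

### 3.2 Inner equations

As in Modica and Mortola (1977), we use

$$W+\tfrac{\epsilon^2}{2}|u|^2\ge\epsilon\sqrt{2W}\,|u|.\tag{13}$$

The price $\sigma_t$ also equals the infimum of the *action* $\int(W+\frac12|b^{-1}\gamma'|^2)ds$ over paths of arbitrary finite duration, with $t$ and $\bar z(t)$ frozen. To see this, parametrize a path by $|b^{-1}\gamma'|=\sqrt{2W+\delta}$ and let $\delta\to0$.

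For general sets of wells, we must exclude that a small change of $W$ makes a layer much cheaper. This rests on an argument of Sard type, as used by Fathi, Figalli and Rifford (2009).

**Lemma 2.** *Fix $t$ and $y,y'\in Y(t)$.*

1. *$\sigma_t(y,y')=0$ if and only if $y$ and $y'$ lie in the same component of $Y(t)$.*
2. *Let $(z_j,y_j,u_j)$ solve Eq. (5) on intervals $I_j$ whose end points tend to $t$. Suppose that $z_j\to\bar z(t)$ uniformly and that the end values of $y_j$ tend to $y$ and $y'$. Then*
$$\liminf_j\int_{I_j}\sqrt{2W(s,y_j)}\,|u_j|\,ds\ge\sigma_t(y,y').$$

*Proof.* Put $\psi=\sigma_t(y,\cdot)$. We first show that $\psi(Y(t))$ has measure zero.

More generally, let $W\ge0$ be smooth on a manifold of dimension $d$, and suppose that locally $|(\psi\circ\gamma)'|\le C\sqrt{W(\gamma)}\,|\gamma'|$ along Lipschitz paths. We claim that $\psi(\{W=0\})$ is null, and use induction on $d$. The case $d=0$ is clear.

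Work in a chart. At a zero $a$ where all derivatives of $W$ vanish, we have $|\psi(a')-\psi(a)|\le C|a'-a|^{d+1}$, locally uniformly. A covering by small cubes shows that these zeros have null image. Every other zero lies on one of the countably many hypersurfaces $\{\partial^\alpha W=0,\ \nabla\partial^\alpha W\ne0\}$, to which the induction hypothesis applies. This proves the claim.

The image under $\psi$ of a component of $Y(t)$ is connected and null, hence a point. Points in different components lie in disjoint compact sets that partition $Y(t)$. Every path between these sets crosses a shell of positive width on which $W$ is bounded below. This proves part 1.

For part 2, fix $\delta>0$. Since $\psi(Y(t))$ is compact and null, there is a smooth $1$-Lipschitz function $\beta$ that is locally constant near this set, is constant for large arguments, and satisfies

$$\beta(\psi(y'))-\beta(\psi(y))\ge\sigma_t(y,y')-\delta.$$

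By (A3), $\psi$ tends to infinity at infinity. Thus $\beta\circ\psi$ is locally constant outside a compact set $\Gamma$ disjoint from $Y(t)$.

On $\Gamma$, and for $s\in I_j$, we have $W(s,\cdot)/W(t,\cdot)\to1$ and $b(z_j,\cdot)\to b(\bar z(t),\cdot)$ uniformly, while $R_2$ is bounded. Therefore

$$\left|\frac{d}{ds}\beta(\psi(y_j))\right|\le(1+o(1))\sqrt{2W(s,y_j)}\,|u_j|+C.$$

Integrate over $I_j$, let $j\to\infty$, and then let $\delta\to0$. ∎

### 3.3 Lower bound

We use the blow-up method of Fonseca and Müller (1992). Choose a sequence of controls along which $h^{-2}(\mathcal J_\epsilon-V_0)$ tends to $\liminf h^{-2}(V_\epsilon-V_0)$. This limit is finite by Theorem 1. Along the sequence, $y$ and $\dot e$ are bounded in $L^2$, and $e\to0$ uniformly.

Pass to a subsequence. Then $h^{-2}$ times the integrand of Eq. (12), which we call the *energy density*, converges weakly to a measure $m$. Also $y$ generates a Young measure $\mu'_t$. By Eq. (12) and the equation for $e$, the measure $\mu_t'$ is supported in $Y(t)$ and satisfies $\int F\,d\mu_t'=\bar F(t)$. It suffices to prove $m'(t)\ge\kappa(t)$ almost everywhere, where $m'$ is the Lebesgue density of $m$.

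Fix an interior Lebesgue point $t$ of $\bar F$ and $\mu'$ at which these relations hold and $m'(t)$ exists and is finite. Put $\Sigma=\operatorname{supp}\mu_t'$. Then

$$\bar F(t)\text{ lies in the relative interior of }\operatorname{conv}F(\Sigma).\tag{14}$$

Indeed, a supporting functional at the barycenter is constant almost everywhere, hence on $F(\Sigma)$.

**Choice of windows.** Fix a large $L$. Let

$$\Delta(s)=\operatorname{dist}(y(s),\Sigma)+|\bar F(s)-\bar F(t)|.$$

Its mean over $[t,t+r]$ tends to zero when first $\epsilon\to0$ and then $r\to0$. Given $\delta_j\to0$, choose $r_j\to0$ and $h_j/r_j\to0$ so that, over the full windows of length $Lh_j$ in $[t,t+r_j]$, the mean energy density is at most $m'(t)+\delta_j$ and the mean of $\Delta$ is at most $\delta_j^2$. Let $I_j$ be a window minimizing the mean of the energy density plus $\Delta/\delta_j$.

Rescale $I_j$ to $[0,L]$, and write $y_j$ and $\eta_j$ for the rescaled $y$ and $e/h_j$. Then $\Delta\to0$ in $L^1(0,L)$. Equation (13) gives

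$$\limsup_j\left(\frac12\int_0^L|\eta_j|^2ds+\int_{I_j}\sqrt{2W}\,|u|\,ds\right)\le Lm'(t).\tag{15}$$

Moreover, $\eta_j'=F(y_j)-\bar F(t)+o(1)$ in $L^1$. A subsequence therefore converges uniformly to a function $\eta$ whose Lipschitz constant does not depend on $L$.

**Sampling.** Divide $[0,L]$ into $N$ equal parts. Outside a set of measure $o(1)$, the distance of $y_j$ from $\Sigma$ is uniformly $o(1)$. On each part, the mean of $F(y_j)$ over the remaining times is a convex combination of its values at $n+1$ of those times.

Order these times chronologically and pass to limits of the points and weights. Using the weights as fractions of time gives a step function with values in $\Sigma$. Let $\eta^N$ be the associated primitive of $F-\bar F(t)$ with $\eta^N(0)=\eta(0)$. It agrees with $\eta$ at the division points, so $|\eta^N-\eta|\le CL/N$.

Apply Lemma 2 between consecutive sampling times. Steps of zero length can be removed by the triangle inequality. For large $N$, Eq. (15) gives

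$$\frac12\int_0^L|\eta^N|^2ds+\sum_{\text{jumps}}\sigma_t\le Lm'(t)+1.$$

**Closing the cycle.** There are $s_1\le\sqrt L$ and $s_2\ge L-\sqrt L$ with $|\eta^N(s_i)|\le CL^{1/4}$. By Eq. (14), at most $n+1$ further steps in $\Sigma$, of total duration at most $CL^{1/4}$, lead from $\eta^N(s_2)$ back to $\eta^N(s_1)$. They cost at most $CL^{3/4}$. Subtracting the mean of the resulting periodic function can only lower the cost. Hence

$$\kappa(t)\le\frac{Lm'(t)+CL^{3/4}}{L-2\sqrt L}.$$

Letting $L\to\infty$ proves the lower bound in Eq. (9).

### 3.4 Composite solution

The cycles depend only measurably on time. Joining them directly leaves small velocity errors that can accumulate to much more than $h$. We cancel these errors with the following theorem of Bárány and Grinberg (1981).

*If $C_1,C_2,\dots$ are subsets of the ball of radius $r$ in $\mathbb R^d$ and $0\in\operatorname{conv}C_i$ for all $i$, there are $c_i\in C_i$ whose partial sums all have norm at most $2dr$.*

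Fix $0<\theta<1$. Constants in terms containing $\theta$, such as $O(\theta h)$, will not depend on $\theta$.

**Choice of cycles.** By measurable selection and Lusin's theorem, there is a compact set $E\subset[t_0,t_1]$ whose complement has measure at most $\theta^2$, with the following properties.

- The functions $\kappa$ and $\bar F$ are continuous on $E$.
- Each $t\in E$ has a cycle whose number of steps, wells and durations are continuous on $E$.
- Consecutive wells are joined by paths of uniformly bounded duration and speed. With their actions in place of $\sigma_t$, the cycle costs at most $\kappa(t)+\theta$.

For the last property, note that the least action among paths of duration and speed at most $M$ decreases to $\sigma_t$ as $M\to\infty$.

Choose a multiple $L\ge\theta^{-4}$ of $\theta$. It is taken so large that every error below of the form $C_EL^{-1/2}$, with $C_E$ depending only on these cycles and paths, is at most $\theta$. From now on $h\to0$.

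Divide time into windows $I$ of length $Lh$. Call a full window *good* if $|I\setminus E|\le\theta h$. Since $E$ is compact, the windows meeting $E$ exceed it by measure $o(1)$. The union of the good windows therefore differs from $E$ by measure $o(1)$. Choose $t_I\in I\cap E$ in each good window.

**Choice of phases.** For $t\in E$, let $\mathsf y(t,\varphi)$ be the step function of its cycle, rescaled to period one. Let $P_I$ and $\eta_I$ belong to the cycle at $t_I$. For a phase $\alpha\in[0,1]$ and $t\in I$, put

$$\varphi(t)=\alpha+\frac{t-t_I}{hP_I},\qquad\hat y(t)=\mathsf y(t_I,\varphi(t)),\qquad\hat\eta(t)=\eta_I(P_I\varphi(t)).$$

For $t\in I\cap E$, put $\tilde y(t)=\mathsf y(t,\varphi(t))$. Uniform continuity gives $\int_{I\cap E}|\tilde y-\hat y|\,dt=o(h)$, uniformly in $I$ and $\alpha$. Outside the good windows, set $\hat y=0$ and $\hat\eta=0$.

Let $\chi$ vanish outside the good windows. Within each, let it rise linearly from $0$ to $1$ over a time $\sqrt Lh$, stay at $1$, and fall in the same way at the other end. Define probability measures on $Y(t)$ by

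$$\nu_t=(1-\chi1_E)\,\mu_t+\chi1_E\,\delta_{\tilde y(t)}.$$

We have $h\,d\hat\eta/dt=F(\hat y)-\bar F(t_I)$. Integration by parts from the left end $a$ of $I$ gives

$$\int_a^t\left(\int F\,d\nu_s-\bar F\right)ds=h\chi\hat\eta-h\int_a^t\dot\chi\hat\eta\,ds+O(\theta h)=h\chi\hat\eta+O(\theta h).$$

The last step holds because $\hat\eta$ has mean zero, so the term with $\dot\chi$ is at most $C_Eh/\sqrt L$.

The integral over the whole window is thus $O(\theta h)$. Its mean over $\alpha$ is *exactly zero*, because $\int_0^1F(\mathsf y(t,\varphi))d\varphi=\bar F(t)$ for every $t\in E$. The Bárány–Grinberg theorem selects one phase in each window such that, for all $t$,

$$\int_{t_0}^t\left(\int F\,d\nu_s-\bar F\right)ds=h\chi\hat\eta+O(\theta h).\tag{16}$$

**Choice of wells.** Subdivide time into cells $J$ of length $\theta h$, the last possibly shorter. On each cell, consider the vectors

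$$|J|\,\big(F(y),\ |y-\hat y(s)|\big),\qquad s\in\operatorname{int}J,\quad y\in Y(s),$$

and subtract their mean with respect to $\nu_s(dy)\,ds/|J|$. The resulting vectors have size $O(\theta h)$, and zero lies in their convex hull. A second application of the Bárány–Grinberg theorem selects $s_J$ and $y_J\in Y(s_J)$ with partial sums $O(\theta h)$.

Let $y=y_J$ on $J$. The first components and Eq. (16) give

$$D(t):=\int_{t_0}^t(F(y)-\bar F)\,ds=h\chi\hat\eta+O(\theta h).\tag{17}$$

The set where $\chi1_E\ne1$ has measure $O(\theta^2)$. Hence $\iint|y-\hat y(s)|\,\nu_s(dy)\,ds=O(\theta^2)$, and the last component gives

$$\sum_J|y_J-\hat y(s_J)|=O(\theta/h).\tag{18}$$

Holding a well fixed for one cell is cheap. Choose $C$ so that $H(t,y)-Ct^2$ is concave in $t$ for all $y$ in the ball containing the wells. Then $\hat H(t)=\min H(t,\cdot)-Ct^2$ is concave and Lipschitz. The tangent of $H(t,y_J)-Ct^2$ at $s_J$ lies above that function and supports $\hat H$ there. Thus $W(t,y_J)\le|J|\operatorname{osc}_J\hat H'$ on $J$. Since $\hat H'$ is monotone and bounded,

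$$\int_{t_0}^{t_1}W(t,y)\,dt=O(\theta^2h^2).\tag{19}$$

**Insertion of layers.** Replace the jump between consecutive cells $J,J'$ by the following path, run at the beginning of $J'$.

1. Move straight from $y_J$ to $\hat y(s_J)$.
2. Follow the jumps of $\hat y$ between $s_J$ and $s_{J'}$. For jumps of a cycle, use the chosen paths on the time scale $\epsilon$. For jumps at window boundaries, use straight segments.
3. Move straight from $\hat y(s_{J'})$ to $y_{J'}$.

Straight segments are run at speed $1/\epsilon$. Two more segments connect to $y_0$ at $t_0$ and to $y_*(\bar z(t_1))$ at $t_1$. Each layer lasts $O(\epsilon)$, and together they last $O(h^2)$. Equation (17) is therefore preserved. The control is $u=b^{-1}(\dot y-R_2)$.

**The cost.** We have

$$e(t)=D(t)+\int_{t_0}^t\exp(A(t-s))\,AD(s)\,ds.$$

The integral of $\chi\hat\eta$ over any subinterval of a window is at most $C_Eh$. Its primitive is therefore $O(\theta)$, and integration by parts gives $e=h\chi\hat\eta+O(\theta h)$. In particular $r_1=O(\theta^2h^2)$.

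A straight segment contributes at most $C\epsilon$ times its length to $\int(W+\frac{\epsilon^2}{2}|u|^2)dt$, with $C$ independent of $\theta$. By Eq. (18) and the choice of $L$, all segments together contribute $O(\theta h^2)$. Between layers, $u$ is bounded and Eq. (19) applies.

A chosen path contributes $\epsilon$ times its action, up to $o(\epsilon)$. A good window contains at most $L/P_I+1$ periods. Its paths and the term $\frac{h^2}{2}\int_I|\hat\eta|^2dt$ therefore cost at most $h^2|I|(\kappa(t_I)+O(\theta))$. This also bounds $\|\hat\eta\|_{L^2}$ independently of $\theta$, so the error in $e$ adds $O(\theta h^2)$.

Summing in Eq. (12), we obtain

$$\limsup_{\epsilon\to0}h^{-2}(V_\epsilon-V_0)\le\int_E\kappa\,dt+O(\theta).$$

Letting $\theta\to0$ completes the proof of Eq. (9).

### 3.5 Evaluation of the coefficient

**Part 1.** Suppose $\bar F(t)\in\operatorname{conv}F(\mathcal C)$ for a component $\mathcal C$. By Lemma 2, a cycle in $\mathcal C$ has no layer cost. Shrinking its period shows that $\kappa(t)=0$.

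Conversely, suppose $\kappa(t)=0$. Extend nearly optimal cycles periodically. By averaging, they contain intervals of length one on which both $\int|\eta|^2$ and the layer cost tend to zero. Along a subsequence, the initial wells of these intervals converge to a point in some component $\mathcal C$. By continuity of $\sigma_t$, compactness, and Lemma 2, all wells visited approach $\mathcal C$ uniformly. Since $\eta$ is uniformly Lipschitz, it tends to zero at both ends of the interval. Hence $\bar F(t)\in\operatorname{conv}F(\mathcal C)$.

**Part 2.** Let $a=|F(y_+)-F(y_-)|$ and $\sigma=\sigma_t(y_-,y_+)$. The case $a\vartheta(1-\vartheta)=0$ follows from the proof of part 1.

Otherwise, a cycle with $2j$ jumps spends the fractions $\vartheta$ and $1-\vartheta$ of its period at the speeds $(1-\vartheta)a$ and $\vartheta a$. A step of duration $\tau$ and speed $c$ has $\int|\eta|^2\ge c^2\tau^3/12$. By convexity, the cost is at least

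$$\frac{(\vartheta(1-\vartheta)a)^2}{24}\left(\frac Pj\right)^2+2\sigma\,\frac jP.$$

A cycle with two steps attains this bound. Minimizing over $P/j$ gives the stated formula.

**Part 3.** For every $c>0$,

$$V_{c\epsilon}\le\mathcal J_\epsilon[u_\epsilon]+\tfrac12(c^2-1)\epsilon^2\|u_\epsilon\|_{L^2}^2.$$

Insert Eq. (9), divide by $\epsilon^{2/3}$, and let $\epsilon\to0$. Letting $c\to1$ from both sides gives $\frac12\epsilon^{4/3}\|u_\epsilon\|_{L^2}^2\to K/3$. Theorem 2 is proved. ∎

**Example 4 (Two-dimensional dynamical systems).** Let $n=2$ and $p=1$. Affine $F$ gives the systems solved by Löber (2016), including the activator-controlled FitzHugh–Nagumo model. Suppose instead that $F$ is strictly monotone and not affine, with (A3) in force.

For a suitable constant $\lambda$, the function $y^2/2+\lambda F(y)$ is not convex. It lies strictly above its convex envelope on a maximal bounded interval $(y_-,y_+)$. Let $y_d$ be the slope of the envelope there. Then $y_\pm$ are wells, and no well lies between them.

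Choose $\bar F$ strictly between $F(y_-)$ and $F(y_+)$, and solve $\dot{\bar z}=A\bar z+\bar F$ from $z_0$. Put $z_d=\bar z+A\lambda$ and $\Phi=\frac12(z-\bar z(t_1)+\lambda)^2$. Equation (6) holds, and monotonicity together with part 1 gives $K>0$.

*Every such nonlinearity, however weak, therefore has a tracking task with excess cost of exact order $\epsilon^{2/3}$.* In particular, the exponents in Eqs. (3) and (4) cannot be improved.

## 4 Conclusions

### 4.1 Summary

Under the linearizing assumption, two kicks of width $\epsilon$ bring the cost within $O(\epsilon)$ of the limit of realizability. Under (A1) and (A2) alone, $O(\epsilon^{-1/3})$ kicks of the same width bring it within $O(\epsilon^{2/3})$. For Eq. (5) under (A3), the outer equations and the cycle problem determine the coefficient of this correction and decide whether it vanishes.

### 4.2 Related approaches

The exponent $2/3$ and the sawtooth cycle appear in the calculus of variations in the work of Müller (1993) and Alberti and Müller (2001) on scalar double-well functionals. Part 2 of Theorem 2 is the counterpart of their formula. Theorem 2 covers vector states and arbitrary sets of wells, which are determined by the control problem itself. Theorem 1 shows that the same exponent bounds all systems satisfying (A1) and (A2).

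Higher order approximation of reachable sets was studied under additional structure by Veliov (2010) and Krastanov and Veliov (2010). Caponigro et al. (2018) give rates for total variation penalties under assumptions on the switching times. Jean and Prandi (2015) and Motta and Prandi (2025) estimate the effort needed to stay near a given curve when the columns of $\mathcal B$ are bracket generating.

### 4.3 Outlook

We have not shown that $\epsilon^{-2/3}(V_\epsilon-V_0)$ converges for all systems covered by Theorem 1. Also, Eq. (3) meets a prescribed terminal state only up to $O(\delta)$. Rates for exact terminal conditions, and for the reaction-diffusion systems considered by Löber, require further work.

## Appendix: A bound for positive quadratic forms

The proof below is a discrete Sturm argument. Its monotone sequence of matrices plays the role of the Jacobi curve in the index theory of Agrachev and Gamkrelidze (1990).

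**Lemma A.** *Let $a_i,b_i\in\mathbb R^d$ for $1\le i\le M$, with $|a_i|\le\alpha$ and $|b_i|\le\beta$. Put $\eta_i=\sum_{j\le i}\xi_ja_j$ and*

$$q(\xi)=\sum_i\xi_i\,b_i\cdot(\eta_{i-1}+\eta_i).$$

*If $q(\xi)\ge c|\xi|^2$ whenever $\eta_M=0$, where $c,\alpha,\beta>0$, then $M\le d+\pi d^3\alpha\beta/c$.*

*Proof.* By scaling, take $\alpha=\beta=1$. We may assume $M>d$. Subtracting $(\sum\xi_ib_i)\cdot\eta_M$ shows that

$$q(\xi)=\sum_{j<i}\xi_i\xi_j\,(b_i\cdot a_j-b_j\cdot a_i)\qquad\text{if }\eta_M=0.\tag{20}$$

**A monotone sequence.** For large $N$, the form $q+N|\eta_M|^2$ is positive definite. Put $P_M=N\mathbf 1$ and minimize successively over $\xi_M,\xi_{M-1},\dots$. At stage $i$, the terms containing $\xi_i$ are contained in

$$\xi_ib_i\cdot(\eta_{i-1}+\eta_i)+\eta_i^TP_i\eta_i=\eta_{i-1}^TP_i\eta_{i-1}+2\xi_i\,v_i\cdot\eta_{i-1}+\xi_i^2\,a_i\cdot v_i,$$

where $v_i=P_ia_i+b_i$. Positive definiteness gives $a_i\cdot v_i>0$. The minimum is $\eta_{i-1}^TP_{i-1}\eta_{i-1}$, with

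$$P_{i-1}=P_i-\frac{v_iv_i^T}{a_i\cdot v_i}\le P_i,\qquad P_{i-1}a_i=-b_i.\tag{21}$$

**An angle estimate.** For symmetric $P$, let $\Theta(P)=\operatorname{tr}\arctan P$. Given $P\le P'$, put $D=P'-P$, $P(s)=P+sD$, and $G_s=(\mathbf 1+\mathrm iP(s))^{-1}$. Using Hilbert–Schmidt norms,

$$\left\|\frac{dG_s}{ds}\right\|\le\|G_sD^{1/2}\|_{\rm HS}\|D^{1/2}G_s\|_{\rm HS}=\operatorname{tr}\big(D(\mathbf 1+P(s)^2)^{-1}\big)=\frac{d}{ds}\Theta(P(s)).$$

Since $G_0-G_1=\mathrm iG_0DG_1$, it follows that

$$|a^TDa'|\le\big(\Theta(P')-\Theta(P)\big)\,|(\mathbf 1+\mathrm iP)a|\,|(\mathbf 1+\mathrm iP')a'|.$$

The numbers $\theta_i=\Theta(P_{i-1})$ are nondecreasing and lie in an interval of length $\pi d$. By Eq. (21), for $j<i$,

$$|b_i\cdot a_j-b_j\cdot a_i|=|a_j^T(P_{i-1}-P_{j-1})a_i|\le2(\theta_i-\theta_j).\tag{22}$$

**Counting.** Put $k=\lfloor(M-1)/d\rfloor$. On some set of $d+1$ consecutive indices, $\theta_i$ increases by at most $\pi d/k$. The corresponding $a_i$ are linearly dependent, so a unit vector $\xi$ supported there has $\eta_M=0$. Equations (20) and (22) give

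$$c\le\frac{2\pi d}{k}\sum_{j<i}|\xi_i\xi_j|\le\frac{\pi d^2}{k}.$$

Hence $M\le d(k+1)\le d+\pi d^3/c$. ∎
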